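\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\nm}{\mathrel{|}\joinrel\sim}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\splitcup}{\bigcup\limits_{\Sigma_1,\Sigma_2}}

\title{Syntax Splitting Is Compatible with Cumulativity\\ for Conditional Belief Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rational closure is cumulative on belief bases: adding some of its conclusions to a base changes nothing. System W and lexicographic inference, which satisfy syntax splitting, lack this property, and Lehmann argued in 1995 that its loss is inevitable once defaults are presumed to be independent. In this paper, we construct an inductive inference operator for finite consistent propositional belief bases that is rational, cumulative, and satisfies syntax splitting. It also lets exceptional subclasses inherit the undisputed properties of any class described by a conjunction of literals. We then determine the limits of this result for operators that satisfy system P, preserve consistency, and ignore unused atoms. Among these, no proper extension of rational closure satisfies either half of cumulativity, and no operator with conditional syntax splitting is invariant under equivalence of bases. For such operators we obtain exactly four maximal satisfiable combinations of five postulates: extending rational closure, syntax splitting, conditional syntax splitting, invariance under equivalence, and cumulativity.
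\end{abstract}

\section{Introduction}

A basic question in nonmonotonic reasoning is which conditionals ``if $A$ then usually $B$'', written $(B|A)$, follow from a given base of conditionals. Rational closure \cite{LM92}, or equivalently system Z \cite{Pearl90}, answers it by a well-behaved closure operation. Equivalent bases have the same closure, and the operation is \emph{cumulative}: a conclusion can be added to the base without affecting any other conclusion. Its weakness is that one abnormality blocks unrelated defaults, which is known as the drowning problem \cite{BCDLP93}.

Syntax splitting \cite{KBB20}, which goes back to Parikh's work on belief revision \cite{Parikh99}, requires that parts of a base with disjoint vocabularies do not interfere. Haldimann and Beierle \cite{HB22} showed that system W \cite{KB22}, an extension of rational closure, satisfies it. So does lexicographic inference \cite{Lehmann95,HKM22}, and both even satisfy conditional syntax splitting \cite{HKMHB23}. However, neither is cumulative. Adding one of their conclusions to the base can reverse another one (Example~\ref{ex:reverse}).

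There has been reason to regard this as a necessary price. Lehmann \cite[Sec.~8]{Lehmann95} noted that lexicographic closure is not invariant under adding entailed defaults, and argued by examples that the problem is ``inevitably brought about by a presumptive understanding of defaults''. Weydert's exceptional inheritance paradox \cite{Weydert03} shows that inheritance conflicts with invariance under equivalence when representation independence is also required. Heyninck et al.\ \cite{HBM24,HBMS25} study invariance under equivalence and find it in conflict with syntax splitting for conditional-based operators, which distinguish worlds only by the truth values of the conditionals in the base. Booth and Varzinczak \cite{BV21} meet an obstacle to cumulativity for closures that are weaker than rational closure. On the other hand, for numerical probabilistic constraints, maximum entropy does combine the analogues of cumulativity and syntax splitting \cite{PV90}.

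We show that the combination is also possible for qualitative conditionals. For finite consistent propositional bases we define an operator, \emph{prime closure}, that is rational, cumulative, invariant under renaming atoms, and satisfies syntax splitting (Theorem~\ref{thm:main}). It agrees with rational closure on non-exceptional antecedents. It also satisfies an inheritance postulate for undisputed properties of classes given by conjunctions of literals. This postulate covers the standard drowning example and both examples by which Lehmann explains the presumption of independence. If the presumptive reading is formalized by these postulates, his informal claim is therefore false.

We also prove that the claim is true under stronger readings, for operators that satisfy system P, preserve consistency, and ignore unused atoms. Rational closure has no proper cumulative extension of this kind (Theorem~\ref{thm:z}), and conditional syntax splitting excludes even invariance under equivalence. This leads to a complete classification of the satisfiable combinations of five postulates (Theorem~\ref{thm:class}).

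Sec.~\ref{sec:background} fixes the notation and Sec.~\ref{sec:postulates} states the postulates. Sec.~\ref{sec:pc} defines prime closure and illustrates it. Its properties are proved in Sec.~\ref{sec:proofs}, and the limits in Sec.~\ref{sec:limits}. Sec.~\ref{sec:conclusion} closes with open questions.

\section{Reasoning with Conditionals and Ranking Functions}
\label{sec:background}

Let $\Sigma$ be a finite signature, $\Lang_\Sigma$ its propositional language, and $\Omega=\Omega_\Sigma$ its set of worlds. We write $AB$ for $A\wedge B$ and $\ol A$ for $\neg A$. Worlds $x,y$ over disjoint signatures combine to a world $x\cdot y$. A \emph{term} is a set of literals without a complementary pair, read as a conjunction; the empty term is $\top$. Worlds are also read as terms.

A world \emph{falsifies} the conditional $(B|A)$ if it satisfies $A\ol B$. For $\lambda:\Omega\to\mathbb N\cup\{\infty\}$, let $\lambda(A)=\min\{\lambda(\omega)\mid\omega\models A\}$, where $\min\emptyset=\infty$. A \emph{ranking function} is a map $\kappa:\Omega\to\mathbb N$ that takes the value $0$. It is a \emph{model} of $(B|A)$ if $\kappa(AB)<\kappa(A\ol B)$, or equivalently $\kappa(A)<\kappa(A\ol B)$. It \emph{induces} the inference relation in which $A\nm B$ holds iff all $\kappa$-minimal models of $A$ satisfy $B$. For ranking functions over disjoint signatures, put $(\kappa_1\oplus\kappa_2)(x\cdot y)=\kappa_1(x)+\kappa_2(y)$. Then
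\begin{equation}\label{eq:sum}
(\kappa_1\oplus\kappa_2)(A_1A_2)=\kappa_1(A_1)+\kappa_2(A_2)\qquad\text{for }A_i\in\Lang_{\Sigma_i}.
\end{equation}

Throughout, a \emph{belief base} $\Delta$ is a finite set of conditionals that is \emph{consistent}, i.e., has a model. Every belief base has a pointwise least model $\kappa^z_\Delta$ \cite{Pearl90}. \emph{System Z} maps $\Delta$ to the relation induced by $\kappa^z_\Delta$, which is the rational closure of $\Delta$. Two bases are \emph{equivalent} if each is derivable from the other in system P \cite{KLM90}. Equivalent bases have the same models.

\begin{definition}[inductive inference operator \cite{KBB20}]
An \emph{inductive inference operator} assigns to every belief base $\Delta$ over a signature $\Sigma$ a relation $\nm_\Delta$ on $\Lang_\Sigma$, subject to two conditions: \textbf{(DI)} $A\nm_\Delta B$ for all $(B|A)\in\Delta$, and \textbf{(TV)} $A\nm_\emptyset B$ only if $A\models B$.
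\end{definition}

\begin{definition}[regular, rational]
An inductive inference operator is \emph{regular} if every $\nm_\Delta$ satisfies system P, if $A\nm_\Delta\bot$ holds only for unsatisfiable $A$, and if enlarging the signature does not change the inferences between formulas of the original one. It is \emph{rational} if every $\nm_\Delta$ is induced by a ranking function.
\end{definition}

System Z, system W, and lexicographic inference are regular. We write $\Cn(\Delta)$ for the set of all $(B|A)$ with $A$ satisfiable and $A\nm_\Delta B$. For a regular operator, every finite subset of $\Cn(\Delta)$ is consistent. This is because system P derives $A\nm\bot$, for some satisfiable $A$, from any inconsistent finite set of conditionals with satisfiable antecedents \cite{Adams75,LM92}.

\section{Splitting and Cumulativity for Inductive Inference}
\label{sec:postulates}

We begin with the splitting postulates of \cite{KBB20}. The notation $\Delta=\Delta_1\splitcup\Delta_2$ means that $\Sigma$ is the disjoint union of $\Sigma_1$ and $\Sigma_2$, that $\Delta=\Delta_1\cup\Delta_2$, and that $\Delta_i$ uses only atoms from $\Sigma_i$. The following conditions range over all such splittings, $\{i,j\}=\{1,2\}$, all $A,B\in\Lang_{\Sigma_i}$, and all satisfiable $D\in\Lang_{\Sigma_j}$.
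\begin{description}
\item[(Rel)] $A\nm_\Delta B$ iff $A\nm_{\Delta_i}B$.
\item[(Ind)] $A\nm_\Delta B$ iff $AD\nm_\Delta B$.
\item[(SynSplit)] Both (Rel) and (Ind) hold.
\end{description}

In a \emph{conditional} splitting \cite{HKMHB23}, $\Sigma$ has a third part $\Sigma_3$, and $\Delta_i$ may use $\Sigma_i\cup\Sigma_3$. The splitting is \emph{safe} if, for $i=1,2$, every world over $\Sigma_3$ extends to a world over $\Sigma_i\cup\Sigma_3$ that falsifies nothing in $\Delta_i$.
\begin{description}
\item[(CSynSplit)] For every safe conditional splitting, all $A,B,D$ as above, and every $e\in\Omega_{\Sigma_3}$, the statements $Ae\nm_\Delta B$, $Ae\nm_{\Delta_i}B$, and $ADe\nm_\Delta B$ are equivalent.
\end{description}
The case $\Sigma_3=\emptyset$ is (SynSplit). Next come the global properties that Lehmann and Magidor established for rational closure \cite[Sec.~5.5]{LM92}. They concern changes of the base, and should not be confused with the rules of system P that have the same names.
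\begin{description}
\item[(GE)] If $\Delta$ and $\Delta'$ are equivalent, then $\Cn(\Delta)=\Cn(\Delta')$.
\item[(Cut)] If $\Gamma\subseteq\Cn(\Delta)$ is finite, then $\Cn(\Delta\cup\Gamma)\subseteq\Cn(\Delta)$.
\item[(CM)] If $\Gamma\subseteq\Cn(\Delta)$ is finite, then $\Cn(\Delta\cup\Gamma)\supseteq\Cn(\Delta)$.
\item[(Cum)] Both (Cut) and (CM) hold.
\item[(Loop)] If $\Delta_{i+1}\subseteq\Cn(\Delta_i)$ for all $i$ modulo $n$, then $\Cn(\Delta_0)=\dots=\Cn(\Delta_{n-1})$.
\end{description}
For regular operators, (Loop) implies cumulativity (Cum), by the cycle consisting of $\Delta$ and $\Delta\cup\Gamma$. In turn, (Cum) implies global equivalence (GE), since equivalent bases $\Delta,\Delta'$ both have the same consequences as $\Delta\cup\Delta'$.

\begin{example}\label{ex:reverse}
Let $\Delta=\{(a|\top),(b|\top),(c|\top)\}$. By (DI) and (Ind), system W infers $\ol ac\nm b$ and $\ol a\,\ol b\nm c$. Now add the first conclusion, and let $\Delta'=\Delta\cup\{(b|\ol ac)\}$. Then $\kappa^z_{\Delta'}(\ol a\,\ol b\,\ol c)=1$ and $\kappa^z_{\Delta'}(\ol a\,\ol b\,c)=2$. As system W extends system Z, it now infers $\ol a\,\ol b\nm\ol c$. The same reversal occurs for lexicographic inference.
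\end{example}

Syntax splitting alone does not say that penguins inherit wings from birds, because the conditionals involved share the atom for birds. We therefore add an inheritance postulate. It rests on a notion that is known in satisfiability testing as an autarky \cite{MS85}.

\begin{definition}[undisputed]
A set $U\subseteq\Sigma$ is \emph{undisputed} in $\Delta$ if there is $u\in\Omega_U$ such that no world extending $u$ falsifies a conditional of $\Delta$ that contains an atom from $U$. We write $\Delta^-$ for the set of conditionals in $\Delta$ without atoms from $U$.
\end{definition}

\begin{description}
\item[(Inh)] If $U$ is undisputed in $\Delta$, then:
\begin{enumerate}
\item for $A,B\in\Lang_{\Sigma\setminus U}$, we have $A\nm_\Delta B$ iff $A\nm_{\Delta^-}B$;
\item for every term $A$ over $\Sigma\setminus U$, every $B\in\Lang_U$, and every $D\in\Lang_{\Sigma\setminus U}$, if $A\nm_\Delta B$ then $AD\nm_\Delta B$.
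\end{enumerate}
\end{description}
The subclass $AD$ may be arbitrarily exceptional. For instance, (Inh) yields $pq\nm x$ from $\{(x|p),(\ol q|p)\}$, and $pq\nm y$ from $\{(x|p),(\ol x|pq),(y|p)\}$. These are Examples 2 and 3 of \cite{Lehmann95}.

The last three postulates concern the relation to system Z and the names of atoms.
\begin{description}
\item[(Z)] Every system Z inference from $\Delta$ belongs to $\nm_\Delta$.
\item[(Typ)] If some model of $A$ falsifies nothing in $\Delta$, then $A\nm_\Delta B$ iff all such models of $A$ satisfy $B$.
\item[(Ren)] The operator commutes with renaming atoms and with exchanging an atom and its negation.
\end{description}
Thus (Typ) demands agreement with system Z on antecedents of rank $0$.

\section{Prime Closure}
\label{sec:pc}

Like system Z, prime closure builds a ranking function from the bottom up. Like a c-representation \cite{KI01}, it adds up penalties. The penalties, however, are attached to the minimal rules of the ranking built so far, and the base only decides when a world may be ranked. The use of prime implicates as a canonical syntax is familiar from belief revision \cite{BHQ08}.

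\begin{definition}[gap, cover number]
A \emph{gap} of $F\subseteq\Omega$ is an inclusion-minimal term with no model in $F$. Let $N_F(\omega)$ be the set of gaps of $F$ that $\omega$ satisfies, and let $N_F(S)=\bigcup_{\omega\in S}N_F(\omega)$. For $T\subseteq\Omega\setminus F$, the \emph{cover number} of $\omega$ is
\[
g_{F,T}(\omega)=\min\{\,|S| \mid S\subseteq T,\ N_F(\omega)\cap N_F(T)\subseteq N_F(S)\,\}.
\]
\end{definition}

Gaps are the negated prime implicates of $F$. We have $N_F(\omega)=\emptyset$ iff $\omega\in F$. Hence $g_{F,T}$ is $0$ on $F$ and $1$ on $T$. If $T=\emptyset$, it is $0$ everywhere.

\begin{definition}[prime exception]
Let $\lambda:\Omega\to\mathbb N\cup\{\infty\}$ and $t\in\mathbb N$. The set $E_t(\lambda)$ of \emph{prime exceptions of level $t$} consists of the terms $\alpha m=\alpha\cup\{m\}$, with $\alpha$ a term and $m$ a literal whose atom is not in $\alpha$, such that
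\[
t=\lambda(\alpha)<\lambda(\alpha m)\qquad\text{and}\qquad\lambda(\alpha')=\lambda(\alpha'm)\ \text{ for all }\alpha'\subsetneq\alpha .
\]
\end{definition}

In other words, $\lambda$ accepts ``if $\alpha$ then usually not $m$'', and no shorter antecedent suffices.

\begin{definition}[prime closure]\label{def:pc}
The \emph{run} on a belief base $\Delta$ maintains provisional ranks $\rho:\Omega\to\mathbb N$ and a set $F$ of \emph{fixed} worlds. Initially $\rho=0$ and $F=\emptyset$. Let $\rho_F$ agree with $\rho$ on $F$ and be $\infty$ elsewhere. For $t=0,1,2,\dots$, \emph{stage} $t$ proceeds as follows.
\begin{enumerate}
\item[(a)] Let $V$ be the set of worlds $\omega$ such that, for every $(B|A)\in\Delta$ falsified by $\omega$, the formula $A$ has a model in $F$. These worlds are \emph{available}. The set $V$ is not updated during the stage.
\item[(b)] For $s=0,\dots,t$ in this order, perform \emph{step} $s$:
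\[
T:=\{\omega\in V\setminus F\mid\rho(\omega)=s\};\qquad
\rho:=\rho+(t-s)\,g_{F,T};\qquad F:=F\cup T.
\]
\item[(c)] Increase each $\rho(\omega)$ by the number of terms in $E_t(\rho_F)$ that $\omega$ satisfies.
\end{enumerate}
Let $\kappa_\Delta(\omega)$ be the stage in which $\omega$ is fixed. \emph{Prime closure} maps $\Delta$ to the relation induced by $\kappa_\Delta$.
\end{definition}

Lemma~\ref{lem:run} below shows that every world is eventually fixed. A step $s<t$ treats worlds that became available too late to keep their provisional rank. It lifts them to rank $t$ and passes the delay on to the worlds that share their gaps.

\begin{example}
Let $\Delta=\{(f|b),(b|p),(\ol f|p)\}$ describe birds, penguins, and flying. Stage 0 fixes the three models of $\ol p\wedge(b\to f)$, and the prime exceptions are $p$ and $b\ol f$. Now $\rho(bp\ol f)=2$, and the other four unfixed worlds have provisional rank $1$. Of these four, only $b\ol p\,\ol f$ is available, and stage 1 fixes it. Stage 2 fixes $bp\ol f$ and finds the prime exceptions $pf$ and $p\ol b$. This gives $\rho(bpf)=\rho(\ol bp\ol f)=2$ and $\rho(\ol bpf)=3$. In stage 3 all worlds are available, and step 2 has $T=\{bpf,\ol bp\ol f\}$. The world $\ol bpf$ has cover number $2$ and moves to rank $5$. The result is:
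\begin{center}
\begin{tabular}{lccccc}
\toprule
$\kappa_\Delta$ & 0 & 1 & 2 & 3 & 5\\
\midrule
worlds & $b\ol pf,\ \ol b\,\ol pf,\ \ol b\,\ol p\,\ol f$ & $b\ol p\,\ol f$ & $bp\ol f$ & $bpf,\ \ol bp\ol f$ & $\ol bpf$\\
\bottomrule
\end{tabular}
\end{center}
By the results of the next section, adding $(\ol v|d)$ over new atoms, as in \cite{KBB20,HB22}, yields $dp\nm\ol v$. Adding ``birds have wings'' $(w|b)$ yields $bp\nm w$ by (Inh), and hence $p\nm w$ by system P.
\end{example}

\section{Prime Closure Fulfils Cumulativity and Syntax Splitting}
\label{sec:proofs}

We first prove two lemmas. The first collects the properties of prime exceptions.

\begin{lemma}\label{lem:prime}
Let $\lambda:\Omega\to\mathbb N\cup\{\infty\}$, $t\in\mathbb N$, and $F=\{\omega\mid\lambda(\omega)\le t\}$.
\begin{enumerate}
\item $E_t(\lambda)$ depends only on $F$ and the values of $\lambda$ on $F$.
\item Every member of $E_t(\lambda)$ is a gap of $F$. If $t=0$ and $F\ne\emptyset$, every gap of $F$ is in $E_0(\lambda)$.
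\item If $\lambda=\kappa_1\oplus\kappa_2$, then $E_t(\lambda)$ is the disjoint union of $E_t(\kappa_1)$ and $E_t(\kappa_2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The conditions on $\alpha$ and $m$ say that $\lambda(\alpha)=t$, that $\alpha m$ has no model in $F$, and that $\lambda(\alpha'm)=\lambda(\alpha')\le t$ for all $\alpha'\subsetneq\alpha$. This proves (1.). It also shows that every proper subterm of $\alpha m$ has a model in $F$, so $\alpha m$ is a gap. If $t=0$ and $F\neq\emptyset$, a gap is nonempty and all its proper subterms have rank $0$, so any of its literals can serve as $m$. This proves (2.).

For (3.), let $m$ be a literal over $\Sigma_1$, and let $\alpha_i$ be the part of $\alpha$ over $\Sigma_i$. By \eqref{eq:sum}, $\lambda(\alpha)<\lambda(\alpha m)$ iff $\kappa_1(\alpha_1)<\kappa_1(\alpha_1m)$. Minimality of $\alpha$ therefore forces $\alpha_2=\emptyset$, and on terms over $\Sigma_1$ the functions $\lambda$ and $\kappa_1$ agree. Literals over $\Sigma_2$ are treated symmetrically.
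\end{proof}

The second lemma shows that prime closure is well defined.

\begin{lemma}\label{lem:run}
The run on a belief base $\Delta$ has the following properties.
\begin{enumerate}
\item The values of $\rho$ never decrease and never change on $F$. A world fixed in stage $t$ has $\rho$-value $t$ from then on.
\item Before step $s$ of any stage, $\rho\ge s$ on $V\setminus F$. After this step, $\rho>s$ on $V\setminus F$.
\item Every world is eventually fixed, and $\kappa_\Delta$ is a model of $\Delta$. Its worlds of rank $0$ are those that falsify nothing in $\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Claim (1.) follows by induction along the run, because $g_{F,T}$ is $0$ on $F$ and $1$ on $T$, and because the terms used in (c) are gaps of $F$ by Lemma~\ref{lem:prime}(2.). Claim (2.) follows by induction on $s$, since step $s$ fixes all available worlds of value $s$ and no value decreases.

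For (3.), suppose $F\ne\Omega$ at the start of a stage. Take a model $\lambda$ of $\Delta$ and a world $\omega\notin F$ with $\lambda(\omega)$ minimal. If $\omega$ falsifies $(B|A)\in\Delta$, then $A$ has a model of smaller $\lambda$-rank, and this model lies in $F$. So $\omega\in V\setminus F$. A stage $t$ that fixes no world leaves $\rho$ unchanged, because all its sets $T$ are empty and $\rho_F$ does not take the value $t$. By (2.), such a stage has $t<\rho(\omega)$. Hence a further world is fixed after finitely many stages.

Stage 0 fixes exactly the worlds that falsify nothing, and we have just seen that there is one. If $\omega$ falsifies $(B|A)\in\Delta$, then a model of $A$ is fixed in an earlier stage than $\omega$. As $A$ is satisfiable, $\kappa_\Delta(A)<\kappa_\Delta(A\ol B)$.
\end{proof}

By Lemmas~\ref{lem:prime}(1.) and \ref{lem:run}(1.), the set used in part (c) of stage $t$ equals $E_t(\kappa_\Delta)$. We now turn to the postulates.

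\begin{proposition}\label{prop:loop}
Prime closure fulfils (Loop).
\end{proposition}
\begin{proof}
Let $\kappa_{\Delta_i}$ be a model of $\Delta_{i+1}$ for all $i$ modulo $n$. We show that the $n$ runs choose the same set $T$ in every step. Suppose this is so before step $s$ of stage $t$. The values of $\rho$ and $F$ are determined by the earlier sets $T$, so they agree in all runs. Let $T_i$ be the set now chosen for $\Delta_i$, and let $\omega\in T_i$. Then $\kappa_{\Delta_i}(\omega)=t$. If $\omega$ falsifies $(B|A)\in\Delta_{i+1}$, then $\kappa_{\Delta_i}(A)<t$, so a model of $A$ was fixed before stage $t$. Thus $\omega$ is available in the run on $\Delta_{i+1}$, and $\omega\in T_{i+1}$. We obtain $T_0\subseteq T_1\subseteq\dots\subseteq T_{n-1}\subseteq T_0$.
\end{proof}

Although the run never looks for a splitting, it respects all of them.

\begin{proposition}\label{prop:split}
Let $\Delta=\Delta_1\splitcup\Delta_2$, and let $\kappa_i$ be the result of the run on $\Delta_i$ over $\Sigma_i$. Then $\kappa_\Delta=\kappa_1\oplus\kappa_2$. Consequently, prime closure is a regular inductive inference operator and fulfils (SynSplit).
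\end{proposition}
\begin{proof}
We perform the three runs in parallel and mark the variables of the run on $\Delta_i$ with the index $i$. Identify $\Omega$ with $\Omega_{\Sigma_1}\times\Omega_{\Sigma_2}$. Put $\lambda=\kappa_1\oplus\kappa_2$ and $Z_i=\kappa_i^{-1}(0)\neq\emptyset$. We show by induction that at the start of stage $t$,
\begin{align}
\rho(x\cdot y)&=\rho_1(x)+\rho_2(y)\quad\text{for all }x,y,\label{eq:add}\\
F&=\{\omega\mid\lambda(\omega)<t\}.\label{eq:fixed}
\end{align}
Both hold for $t=0$. Assume them for $t$. By \eqref{eq:fixed}, the projections of $F$ are $F_1$ and $F_2$, so $V=V_1\times V_2$.

\medskip\noindent\emph{Steps $s<t$.}\quad
Here $t\ge1$, so $Z_i\subseteq F_i\cap V_i$. By Lemma~\ref{lem:prime}(2.), stage 0 has penalized every world outside $Z_i$, so $\rho_i$ vanishes exactly on $Z_i$. We show that each step preserves \eqref{eq:add} and
\begin{equation}\label{eq:cross}
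F=\{\omega\mid\lambda(\omega)<t\}\cup(F_1\times Z_2)\cup(Z_1\times F_2),
\end{equation}
which holds at the start of the stage. First we claim
\begin{equation}\label{eq:T}
T=(T_1\times Z_2)\cup(Z_1\times T_2).
\end{equation}
By \eqref{eq:cross}, the projections of $F$ are still $F_1$ and $F_2$. So the worlds on the right of \eqref{eq:T} are not fixed. They are available and have value $s$, and therefore lie in $T$. Conversely, let $x\cdot y\in T$. If $x\in F_1$ and $y\in F_2$, then $\lambda(x\cdot y)=s<t$, and $x\cdot y$ would be fixed already. So, by symmetry, let $x\notin F_1$. Lemma~\ref{lem:run}(2.) gives $\rho_1(x)\ge s$. Hence $\rho_1(x)=s$ and $\rho_2(y)=0$, that is, $x\in T_1$ and $y\in Z_2$. This proves \eqref{eq:T}, and so \eqref{eq:cross} is preserved.

Next let $x\in T_1$ and $y\in Z_2$, and let $\alpha$ be a term satisfied by $x\cdot y$. As $F_1\times\{y\}\subseteq F\subseteq F_1\times F_2$, the term $\alpha$ has a model in $F$ iff its part over $\Sigma_1$ has a model in $F_1$. Therefore $N_F(x\cdot y)=N_{F_1}(x)$. Symmetrically, $N_F(x\cdot y)=N_{F_2}(y)$ on $Z_1\times T_2$. Thus $N_F(T)=N_{F_1}(T_1)\cup N_{F_2}(T_2)$, and the union is disjoint because these gaps are nonempty terms.

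For an arbitrary world $x\cdot y$, the set to be covered in the definition of $g_{F,T}$ is now the disjoint union of $N_{F_1}(x)\cap N_{F_1}(T_1)$ and $N_{F_2}(y)\cap N_{F_2}(T_2)$. A world of $T_1\times Z_2$ covers only gaps of the first set, namely those that its first component covers. The symmetric statement holds for $Z_1\times T_2$. Hence
\[
g_{F,T}(x\cdot y)=g_{F_1,T_1}(x)+g_{F_2,T_2}(y),
\]
and \eqref{eq:add} is preserved.

\medskip\noindent\emph{Step $s=t$.}\quad
This step changes none of $\rho,\rho_1,\rho_2$. We show that afterwards $F=\{\omega\mid\lambda(\omega)\le t\}$. The worlds fixed earlier have $\lambda$-rank at most $t$ by \eqref{eq:cross}; for $t=0$ there are none. Let $x\cdot y\in T$. Then $x$ and $y$ are available and have values at most $t$. By Lemma~\ref{lem:run}(2.), both are fixed by the end of this step, so $\lambda(x\cdot y)=\rho_1(x)+\rho_2(y)=t$. Conversely, let $\lambda(x\cdot y)=t$. Then $x$ and $y$ are fixed by the end of this step. They are available, since the sets $V_i$ only grow from stage to stage, and their values are final. So $x\cdot y$ is available and has value $t$, and it lies in $F\cup T$.

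\medskip\noindent\emph{Part (c).}\quad
Now $F=\{\omega\mid\lambda(\omega)\le t\}$. By \eqref{eq:fixed} for this and all earlier stages, $\rho$ agrees with $\lambda$ on $F$. By Lemma~\ref{lem:prime}(1.) and (3.), $E_t(\rho_F)$ is the disjoint union of $E_t(\kappa_1)$ and $E_t(\kappa_2)$. These are the sets used by the other two runs, so \eqref{eq:add} is preserved. This completes the induction, and \eqref{eq:fixed} gives $\kappa_\Delta=\lambda$.

\medskip
Lemma~\ref{lem:run}(3.) yields (DI) and $\kappa_\emptyset=0$, hence (TV). The case $\Delta_2=\emptyset$ shows that unused atoms have no effect. The other two conditions of regularity hold for all relations induced by ranking functions. Finally, let $A,B\in\Lang_{\Sigma_i}$ and let $D\in\Lang_{\Sigma_j}$ be satisfiable. By \eqref{eq:sum}, each of $A\nm_\Delta B$, $A\nm_{\Delta_i}B$, and $AD\nm_\Delta B$ holds iff all $\kappa_i$-minimal models of $A$ satisfy $B$.
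\end{proof}

Inheritance is secured by the penalties for prime exceptions.

\begin{proposition}\label{prop:inh}
Prime closure fulfils (Inh).
\end{proposition}
\begin{proof}
Let $U$ be undisputed with witness $u$. We write worlds as $x\cdot y$ with $x\in\Omega_{\Sigma\setminus U}$ and $y\in\Omega_U$, and call a term \emph{$U$-free} if it has no atom from $U$. We first show that throughout the run, for all $x,y$:
\begin{enumerate}
\item[(i)] if $x\cdot y\in F$, then $x\cdot u\in F$;
\item[(ii)] every gap of $F$ satisfied by $x\cdot u$ is $U$-free, and so $N_F(x\cdot u)\subseteq N_F(x\cdot y)$;
\item[(iii)] every update adds at least as much to $\rho(x\cdot y)$ as to $\rho(x\cdot u)$.
\end{enumerate}
Statement (i) implies (ii). Indeed, let $x\cdot u$ satisfy a gap $\alpha$, and let $\alpha^-$ be the $U$-free part of $\alpha$. If $x'\cdot y'\in F$ satisfied $\alpha^-$, then $x'\cdot u\in F$ would satisfy $\alpha$. So $\alpha^-$ has no model in $F$, and $\alpha=\alpha^-$ by minimality.

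Statement (ii) implies (iii) for the next update. This is because $g_{F,T}(\omega)$ is monotone in $N_F(\omega)$, and the terms used in (c) are gaps of $F$.

Finally, (i) holds initially and is preserved by step $s$. Let $x\cdot y\in T$. Every conditional of $\Delta$ falsified by $x\cdot u$ lies in $\Delta^-$ and is also falsified by $x\cdot y$, so $x\cdot u\in V$. By (iii) for the earlier updates, $\rho(x\cdot u)\le s$. Lemma~\ref{lem:run}(2.) gives $x\cdot u\in F\cup T$.

\medskip\noindent\emph{Part (1.) of (Inh).}\quad
Mark the variables of the run on $\Delta^-$ over $\Sigma\setminus U$ with a minus sign. We show by induction along the two runs that $\rho(x\cdot u)=\rho^-(x)$, and that $x\cdot u\in F$ iff $x\in F^-$. As long as this holds, $x\cdot u\in V$ iff $x\in V^-$, and $x\cdot u\in T$ iff $x\in T^-$. It remains to compare the updates of $\rho$.

By (i), $F^-$ is the projection of $F$, so the $U$-free gaps of $F$ are the gaps of $F^-$. By (ii), $N_F(x\cdot u)=N_{F^-}(x)$. The $U$-free gaps satisfied by a world $x'\cdot y'\in T$ form the set $N_{F^-}(x')$. We saw that $x'\cdot u\in F\cup T$, so this set is empty unless $x'\in T^-$. Conversely, every $x'\in T^-$ gives a world $x'\cdot u\in T$. Hence $g_{F,T}(x\cdot u)=g_{F^-,T^-}(x)$.

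In (c), statements (i) and (iii) show that $\rho_F$ and $\rho^-_{F^-}$ agree on $U$-free terms. So the $U$-free members of $E_t(\rho_F)$ form the set $E_t(\rho^-_{F^-})$, and by (ii), $x\cdot u$ satisfies no other member. This completes the induction. With (iii) we get $\min_y\kappa_\Delta(x\cdot y)=\kappa_\Delta(x\cdot u)=\kappa_{\Delta^-}(x)$, which proves (1.).

\medskip\noindent\emph{Part (2.) of (Inh).}\quad
Write $\kappa=\kappa_\Delta$. Assume $A\nm_\Delta B$, and let $x\cdot y\models AD\ol B$. Since $x\cdot u\models AD$, it suffices to show $\kappa(x\cdot u)<\kappa(x\cdot y)$.

As $y\models\ol B$, we have $\kappa(A)<\kappa(Ay)$. Add the literals of $y$ to the term $A$ one at a time. At some point the rank increases. So there are a term $\beta\subseteq y$ and a literal $m\in y\setminus\beta$ with $\kappa(A\beta)<\kappa(A\beta m)$. Choose a minimal $\alpha\subseteq A\cup\beta$ with $\kappa(\alpha)<\kappa(\alpha m)$. Then $\alpha m\in E_t(\kappa)$ for $t=\kappa(\alpha)$, and $x\cdot y\models\alpha m$. In part (c) of stage $t$, the term $\alpha m$ is a gap of $F$ that is not $U$-free. By (ii), $x\cdot u$ does not satisfy it, and this update adds strictly more to $\rho(x\cdot y)$ than to $\rho(x\cdot u)$. The claim follows from (iii).
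\end{proof}

Prime closure is rational by definition, and (Typ) follows from Lemma~\ref{lem:run}(3.). Definition~\ref{def:pc} treats all atoms and both polarities alike, which gives (Ren). Together with Propositions~\ref{prop:loop}--\ref{prop:inh}, this proves our main result.

\begin{theorem}\label{thm:main}
On finite consistent belief bases, prime closure is a regular and rational inductive inference operator that fulfils (SynSplit), (Inh), (Loop), (Cum), (GE), (Typ), and (Ren).
\end{theorem}

In particular, prime closure gives the bases $\Delta$ and $\Delta'$ of Example~\ref{ex:reverse} the same consequences, among them $\ol a\,\ol b\nm c$.

\section{Limits of Combining Splitting and Cumulativity}
\label{sec:limits}

The last remark shows that prime closure violates (Z). The next theorem shows that this cannot be avoided: any proper extension of rational closure by a regular operator loses both halves of cumulativity.

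\begin{theorem}\label{thm:z}
A regular inductive inference operator that fulfils (Z) and at least one of (Cut) and (CM) is system Z.
\end{theorem}
\begin{proof}
Suppose that $A\nm_\Delta B$ is not a system Z inference. Then there is $\omega\models A\ol B$ with $\kappa^z_\Delta(\omega)=\kappa^z_\Delta(A)=:j$. Add a new atom $q$ to the signature. By regularity we still have $A\nm_\Delta B$. By right weakening, $\Cn(\Delta)$ contains
\[
r_+=(\neg(\omega q)\,|\,A)\qquad\text{and}\qquad r_-=(\neg(\omega\ol q)\,|\,A).
\]
Give the world $\omega q$ the rank $j+1$, and give every other world the $\kappa^z_\Delta$-rank of its restriction to the old signature. This is a model of $\Delta\cup\{r_+\}$. So the least model $\kappa'$ of $\Delta\cup\{r_+\}$ has $\kappa'(\omega\ol q)\le j$. The marginal of $\kappa'$ on the old signature is a model of $\Delta$, so $\kappa'(A)\ge j$. As $\omega q$ falsifies $r_+$, we get $\kappa'(\omega q)>j$. By (Z) and symmetry,
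\[
(\ol q|\omega)\in\Cn(\Delta\cup\{r_+\})\qquad\text{and}\qquad(q|\omega)\in\Cn(\Delta\cup\{r_-\}).
\]
Under (Cut), both conditionals lie in $\Cn(\Delta)$. Under (CM), we have $r_-\in\Cn(\Delta\cup\{r_+\})$ and $r_+\in\Cn(\Delta\cup\{r_-\})$, so a second application puts both conditionals into $\Cn(\Delta\cup\{r_+,r_-\})$. In either case some base yields $\omega\nm\bot$, contrary to regularity.
\end{proof}

Nor can (SynSplit) be strengthened to (CSynSplit) in Theorem~\ref{thm:main}, even if (Cum) is weakened to (GE).

\begin{proposition}\label{prop:csyn}
No regular inductive inference operator fulfils (CSynSplit) and (GE).
\end{proposition}
\begin{proof}
Let $\Eq(p,q)=\{(p|q),(q|p),(\ol p|\ol q),(\ol q|\ol p)\}$, and consider
\[
\Delta=\Eq(a,b)\cup\Eq(b,c),\qquad\Delta'=\Eq(a,c)\cup\Eq(c,b).
\]
Both have the model that gives rank $0$ to $abc$ and $\ol a\,\ol b\,\ol c$, and rank $1$ to all other worlds. They are equivalent, since system P derives $X\nm Z$ from $X\nm Y$, $Y\nm X$, and $Y\nm Z$ \cite{KLM90}. The base $\Delta$ splits conditionally on $\{b\}$, and $\Delta'$ splits conditionally on $\{c\}$. Both splittings are safe, as one can copy the value of the shared atom. From $\ol b\nm_\Delta\ol a$ we get $\ol bc\nm_\Delta\ol a$. From $c\nm_{\Delta'}a$ we get $\ol bc\nm_{\Delta'}a$. Now (GE) gives $\ol bc\nm_\Delta\bot$, contrary to regularity.
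\end{proof}

The restriction to terms in (Inh) cannot simply be dropped either.

\begin{proposition}
No regular inductive inference operator fulfils (Cum), (Ind), (Typ), and part (2.) of (Inh) for arbitrary formulas $A\in\Lang_{\Sigma\setminus U}$.
\end{proposition}
\begin{proof}
Let $\Delta=\{(a|\top),(w|b)\}$ and $\Delta'=\{(a|\top),(w|b\vee\ol a)\}$. For both bases, the worlds that falsify nothing are the models of $a\wedge(b\to w)$. By (Typ), each base is contained in the consequences of the other, so (Cum) gives $\Cn(\Delta)=\Cn(\Delta')$. The set $\{w\}$ is undisputed in $\Delta'$. Inheritance with $A=b\vee\ol a$ and $D=\ol b$ gives $\ol a\,\ol b\nm w$. By (Ind) for $\Delta$ we obtain $\ol b\nm w$. This contradicts (Typ), as $a\ol b\,\ol w$ falsifies nothing.
\end{proof}

If only (GE) is required, then (Z) can be retained. It suffices to apply Lehmann's lexicographic comparison to gaps in place of conditionals.

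\begin{proposition}\label{prop:lex}
There is a regular and rational inductive inference operator that fulfils (Z), (SynSplit), and (GE).
\end{proposition}
\begin{proof}
Let $G_j=\{\omega\mid\kappa^z_\Delta(\omega)\le j\}$ and $v_\Delta(\omega)=(|N_{G_j}(\omega)|)_{j\ge0}$. These sequences are eventually zero. Order them by their entries at the largest index where they differ. Let $A\nm_\Delta B$ iff all $v_\Delta$-minimal models of $A$ satisfy $B$. The order is total, so the operator is rational. It depends only on $\kappa^z_\Delta$, which gives (GE). The $j$-th entry of $v_\Delta(\omega)$ is zero iff $j\ge\kappa^z_\Delta(\omega)$. So a smaller $\kappa^z_\Delta$-rank implies a smaller sequence, which gives (Z) and (DI). Also $v_\emptyset=0$, which gives (TV).

Let $\Delta=\Delta_1\splitcup\Delta_2$. Then $\kappa^z_\Delta(x\cdot y)=\max\{\kappa^z_{\Delta_1}(x),\kappa^z_{\Delta_2}(y)\}$. Indeed, the right side is a model of $\Delta$, and every model of $\Delta$ dominates its two marginals, which are models of $\Delta_1$ and $\Delta_2$. So each $G_j$ is the product of the corresponding nonempty sets for $\Delta_1$ and $\Delta_2$, and its gaps are the gaps of the two factors. Hence $v_\Delta(x\cdot y)=v_{\Delta_1}(x)+v_{\Delta_2}(y)$. The order is invariant under addition. So for $A_i\in\Lang_{\Sigma_i}$, the minimal models of $A_1A_2$ are the combinations of minimal models of $A_1$ and of $A_2$. This gives (SynSplit), and with $\Delta_2=\emptyset$ it gives regularity.
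\end{proof}

These results combine to a complete classification.

\begin{theorem}\label{thm:class}
A set of postulates among (Z), (SynSplit), (CSynSplit), (GE), and (Cum) is fulfilled by some regular inductive inference operator on finite consistent belief bases iff it is contained in one of the four rows below. Each row is fulfilled by a rational operator.
\begin{center}\upshape
\begin{tabular}{lccccc}
\toprule
 & (Z) & (SynSplit) & (CSynSplit) & (GE) & (Cum)\\
\midrule
system Z & $\checkmark$ & & & $\checkmark$ & $\checkmark$\\
lexicographic inference & $\checkmark$ & $\checkmark$ & $\checkmark$ & & \\
Proposition~\ref{prop:lex} & $\checkmark$ & $\checkmark$ & & $\checkmark$ & \\
prime closure & & $\checkmark$ & & $\checkmark$ & $\checkmark$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}
\begin{proof}
System Z fulfils (GE) and (Cum) \cite{LM92}. Lexicographic inference is rational and fulfils (Z) on consistent bases \cite{Lehmann95}, and it fulfils (CSynSplit) \cite{HKMHB23}. The other two rows are Proposition~\ref{prop:lex} and Theorem~\ref{thm:main}.

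Conversely, let a regular operator fulfil the set $S$. If $S$ contains (CSynSplit), it contains neither (GE) nor (Cum) by Proposition~\ref{prop:csyn}, so it lies in the second row. Suppose it does not. System Z violates (SynSplit): for $\{(a|\top),(b|\top)\}$ it does not infer $\ol a\nm b$. So by Theorem~\ref{thm:z}, $S$ omits one of (SynSplit), (Cum), and (Z). It then lies in the first, third, or fourth row, respectively.
\end{proof}

\section{Conclusions and Further Work}
\label{sec:conclusion}

For finite consistent belief bases, syntax splitting and the inheritance postulate (Inh) are compatible with rationality, cumulativity, and the loop property of rational closure. The failure of cumulativity for system W and lexicographic inference is thus not forced by syntax splitting. It is forced by each of two other features of these operators: they properly extend rational closure, and they satisfy conditional syntax splitting.

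Prime closure is computable, but its definition ranges over all worlds and terms, and we have not determined the complexity of its inference problem. We also do not claim that it is the only operator with the properties in Theorem~\ref{thm:main}. It remains open whether one of them has the complexity of lexicographic inference, and how they can be described as a class.

\begin{thebibliography}{99}\small

\bibitem{Adams75} E.~W. Adams. \emph{The Logic of Conditionals}. Reidel, 1975.

\bibitem{BCDLP93} S.~Benferhat, C.~Cayrol, D.~Dubois, J.~Lang, and H.~Prade. Inconsistency management and prioritized syntax-based entailment. In \emph{Proc.\ IJCAI}, 1993.

\bibitem{BHQ08} M.~Bienvenu, A.~Herzig, and G.~Qi. Prime implicate-based belief revision operators. In \emph{Proc.\ ECAI}, 2008.

\bibitem{BV21} R.~Booth and I.~Varzinczak. Conditional inference under disjunctive rationality. In \emph{Proc.\ AAAI}, 2021.

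\bibitem{HB22} J.~Haldimann and C.~Beierle. Inference with system W satisfies syntax splitting. In \emph{Proc.\ KR}, 2022. arXiv:2202.05511.

\bibitem{HBM24} J.~Heyninck, R.~Booth, and T.~Meyer. The role of syntax in inductive inference: A property-based study. In \emph{Proc.\ NMR}, CEUR Workshop Proceedings 3835, 2024.

\bibitem{HBMS25} J.~Heyninck, R.~Booth, T.~Meyer, and L.-P. Spiegel. An analysis of the role of syntax in inductive inference. In \emph{Proc.\ KR}, 396--406, 2025.

\bibitem{HKM22} J.~Heyninck, G.~Kern-Isberner, and T.~Meyer. Lexicographic entailment, syntax splitting and the drowning problem. In \emph{Proc.\ IJCAI}, 2022.

\bibitem{HKMHB23} J.~Heyninck, G.~Kern-Isberner, T.~Meyer, J.~Haldimann, and C.~Beierle. Conditional syntax splitting for non-monotonic inference operators. In \emph{Proc.\ AAAI}, 2023.

\bibitem{KI01} G.~Kern-Isberner. \emph{Conditionals in Nonmonotonic Reasoning and Belief Revision}. LNAI 2087, Springer, 2001.

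\bibitem{KBB20} G.~Kern-Isberner, C.~Beierle, and G.~Brewka. Syntax splitting = relevance + independence: New postulates for nonmonotonic reasoning from conditional belief bases. In \emph{Proc.\ KR}, 2020.

\bibitem{KB22} C.~Komo and C.~Beierle. Nonmonotonic reasoning from conditional knowledge bases with system W. \emph{Annals of Mathematics and Artificial Intelligence} 90, 2022.

\bibitem{KLM90} S.~Kraus, D.~Lehmann, and M.~Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. \emph{Artificial Intelligence} 44, 1990.

\bibitem{Lehmann95} D.~Lehmann. Another perspective on default reasoning. \emph{Annals of Mathematics and Artificial Intelligence} 15, 1995.

\bibitem{LM92} D.~Lehmann and M.~Magidor. What does a conditional knowledge base entail? \emph{Artificial Intelligence} 55, 1992.

\bibitem{MS85} B.~Monien and E.~Speckenmeyer. Solving satisfiability in less than $2^n$ steps. \emph{Discrete Applied Mathematics} 10, 1985.

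\bibitem{Parikh99} R.~Parikh. Beliefs, belief revision, and splitting languages. In \emph{Logic, Language and Computation}, vol.~2. CSLI, 1999.

\bibitem{PV90} J.~B. Paris and A.~Vencovsk\'a. A note on the inevitability of maximum entropy. \emph{International Journal of Approximate Reasoning} 4, 1990.

\bibitem{Pearl90} J.~Pearl. System Z: A natural ordering of defaults with tractable applications to nonmonotonic reasoning. In \emph{Proc.\ TARK}, 1990.

\bibitem{Weydert03} E.~Weydert. System JLZ -- rational default reasoning by minimal ranking constructions. \emph{Journal of Applied Logic} 1, 2003.

\end{thebibliography}

\end{document}
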